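# Row-wise testing and false discovery rate control with an arbitrary number of responses

Claude

*Autonomous unpublished manuscript*

## Summary

Xia, Cai and Li (2018) showed how to select the nonzero rows of a sparse multivariate regression with asymptotic false discovery rate control, when the number of responses is fixed and their errors are independent. This paper removes both restrictions. Given an upper bound $s$ on the number of nonzero rows, and error vectors that are exchangeable across individuals, a permutation procedure controls the false discovery rate and the exceedance probability of the false discovery proportion in finite samples, for every design and any number of responses.

Efficiency is studied for $p\ge n$, well-conditioned sub-Gaussian designs, and errors that are linear transformations of independent sub-Gaussian variables. If $s^2(\log p)^3=o(n)$ and a slowly growing number of rows are strong, the false discovery proportion converges to the nominal level. The procedure is then asymptotically equivalent to an oracle that knows the error covariance and the nuisance coefficients. This rate condition involves neither the number of responses nor the sparsity of the precision matrix. If $s^2\log p=o(n)$ and $(\log p)^4=O(n)$, the procedure attains the sharp detection boundary of the isotropic Gaussian model, again for any number of responses.

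*Some key words:* Detection boundary; Exchangeable errors; High-dimensional response; Permutation; Row-wise multiple testing.

## 1. Introduction

Molecular studies often record more phenotypes than individuals, and the phenotypes remain correlated after adjustment for covariates. In the ovarian cancer study of Xia et al. (2018), 195 proteins were measured on 125 tumours, and 16 were retained for analysis. We ask whether the number of responses has to be limited at all when the aim is to find the covariates associated with them.

Consider the model
$$Y=1_n\mu^T+XB+\Upsilon,\tag{1}$$
where $Y$ and $\Upsilon$ are $n\times D$, $X$ is $n\times p$, and $B$ has rows $B_1^T,\dots,B_p^T$. The hypotheses are
$$H_{0,i}:B_i=0\quad\text{versus}\quad H_{1,i}:B_i\ne0\qquad(i=1,\dots,p).\tag{2}$$
Theorem 3 of Xia et al. (2018) gives asymptotic control of the false discovery rate and proportion for (2). It assumes fixed $D$, independent and identically distributed sub-Gaussian entries in $\Upsilon$, a well-conditioned sub-Gaussian design, and $p\le cn^r$. It also assumes estimation rates for $B$, verified when $B$ has $o(n^{1/3}/\log p)$ nonzero rows, and for inverse regressions whose coefficients involve the precision matrix of the design.

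For one response, weaker conditions are now known. Javanmard & Javadi (2019) allow sparsity $s=o\{n^{1/2}/(\log p)^2\}$, and more for Gaussian designs with a known or sparse precision matrix. Sun & Xia (2026) reach $s^2(\log p)^3=o(n)$ and $(\log p)^{4+\nu}=O(n)$ with sparse inverse regressions.

For growing $D$, Bellec & Romon (2021) obtain a chi-squared limit for a single row, with a Gaussian design and independent Gaussian errors. They require $sD=o(n)$. For unknown design covariance they also require
$$\min(s,s_\Omega)^2\{D+\log(p/s)\}\log p=o(n),$$
where $s_\Omega$ is the sparsity of the relevant column of the precision matrix.

These results are asymptotic. Model-X knockoffs (Candès et al., 2018) are valid in finite samples but need the distribution of $X$. The finite-sample tests of Lei & Bickel (2021), Wen et al. (2022) and Guan (2024) need only exchangeable errors, but concern a single hypothesis with $p<n$.

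We give one procedure for which the conditions on $(n,p,s)$ are free of $D$. Theorem 1 proves finite-sample error control from exchangeability and a known sparsity bound alone. Under the regularity conditions of § 3.3, Theorem 2 shows that it asymptotically matches an oracle, and Theorems 3 and 4 give a detection boundary that is sharp in the isotropic Gaussian model.

The obstacle for large $D$ is that the estimation error of each row grows like $D^{1/2}$, and norm bounds on the bias inherit this factor. We work instead with a centred Gram matrix of scores, whose noise entries have the same order as the fluctuations of the test statistics. The bias is shown to be at most a small, computable multiple of the largest observed entry.

Several ingredients have precedents. The scores modify those of Javanmard & Montanari (2014), and the selection step is a form of simultaneous greedy pursuit (Tropp et al., 2006). Computable error bounds based on a sparsity bound appear in Juditsky & Nemirovski (2011) and Gautier & Tsybakov (2011). The calibration draws on permutation envelopes (Meinshausen, 2006; Hemerik et al., 2019; Blanchard et al., 2020), learned templates (Blain et al., 2022) and e-values (Wang & Ramdas, 2022). The second-moment approach to counting false rejections follows Liu (2013).

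## 2. Row-wise test statistics

### 2.1. Notation and definitions

Let $|a|_q$ be the $\ell_q$ norm of a vector and $|a|=|a|_2$. For a matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ are the spectral, Frobenius and entrywise maximum norms, and $\preceq$ is the semidefinite order. Write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. Put $L=\log p$.

Let $\mathcal H=\{1,\dots,p\}$, $\mathcal H_0=\{i:B_i=0\}$ and $\mathcal H_1=\mathcal H\setminus\mathcal H_0$. A rejection set $\mathcal R$ has
$$\mathrm{FDP}=|\mathcal R\cap\mathcal H_0|/(|\mathcal R|\vee1),\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$

*Condition 1.* For a known integer $1\le s\le p$, $|\mathcal H_1|\le s$. Given $X$, the rows of $\Upsilon$ are exchangeable.

### 2.2. Construction of the test statistics

We first build one score vector per covariate from $X$ alone. Fix $c_0>0$, let $\lambda=c_0(L/n)^{1/2}$, and define
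$$\mathcal C_i=\{z\in\mathbb R^n:\ 1_n^Tz=0,\ |n^{-1/2}X^Tz-e_i|_\infty\le\lambda,\ |z|_\infty\le\lambda,\ |z|_3^3\le c_0n^{-1/2}\}.$$
Put $r_i=\min_{z\in\mathcal C_i}|z|$. Over $Z=(z_1,\dots,z_p)$ and symmetric matrices $\Xi$, solve the convex programme
$$\text{minimize }\max_i|z_i|/r_i\quad\text{subject to}\quad z_i\in\mathcal C_i,\quad Z^TZ\preceq c_0I+\Xi,\quad\|\Xi\|_\infty\le\lambda.\tag{3}$$
The matrix inequality keeps the scores weakly dependent even if the precision matrix is dense. If $\lambda\ge1$ or (3) is infeasible, nothing is rejected. Otherwise set
$$u_i=z_i/|z_i|,\qquad d_i=u_i^TX_{\cdot,i}>0,\qquad x_i=X_{\cdot,i}/d_i,\qquad\beta_i=d_iB_i.$$
Then $u_i^Tx_i=1$ and $XB=\sum_ix_i\beta_i^T$.

Let $\Pi_0=I$, and draw uniform permutation matrices $\Pi_1,\dots,\Pi_{2M}$ independently of each other and of the data. For $a=(i,m)\in\mathcal I=\mathcal H\times\{0,\dots,2M\}$, let $v_a=\Pi_mu_i$. We call $m$ the copy of $a$ and identify $(i,0)$ with $i$. Define
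$$\kappa=\max\{|v_a^Tx_j|:a\in\mathcal I,\ j\in\mathcal H,\ a\ne j\},\qquad\theta=5s\kappa.$$
If $\theta>1/5$, nothing is rejected.

Suppose that $\theta\le1/5$. For $A\subset\mathcal H$ with $|A|\le2s$, the matrix $(u_j^Tx_l)_{j,l\in A}$ is strictly diagonally dominant. Each $v\in\mathbb R^n$ therefore has unique coefficients $c_j$ such that
$$P_Av=v-\sum_{j\in A}c_ju_j$$
is orthogonal to every $x_l$ with $l\in A$. The map $P_A$ is linear. For $v=v_a$ with $a\notin A$, the defining equations give $|c_l|\le\kappa(1+|c|_1)$, so
$$(1+|c|_1)^2\le(1-2s\kappa)^{-2}\le1+\theta.\tag{4}$$
In particular, $|c|_1\le\theta/2$ and $P_Av_a\neq0$.

Starting from $A=\emptyset$, add to $A$ an index $j\in\mathcal H\setminus A$ that maximizes $|Y^TP_Au_j|^2/|P_Au_j|^2$. Let $\hat A$ be the result of $s$ such steps. Define
$$\tau=\frac{\sum_{a\notin\mathcal H}|Y^TP_{\hat A}v_a|^2}{\sum_{a\notin\mathcal H}|P_{\hat A}v_a|^2},\qquad J^A_{ab}=(P_Av_a)^T(YY^T-\tau I)(P_Av_b),$$
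and let $\nu_A=\max_{a,b\in\mathcal I}|J^A_{ab}|$. The row-wise statistics, their permuted counterparts and a margin are
$$T_i=J^{\hat A\setminus\{i\}}_{ii}-10\theta\nu_{\hat A\setminus\{i\}}\quad(i\in\mathcal H),\qquad T_a=J^{\hat A}_{aa}\quad(a\notin\mathcal H),\qquad\hat b=10\theta\nu_{\hat A}.$$

### 2.3. A computable bound on the bias

Let $W_a=\Upsilon^Tv_a$ and $Q_a=|W_a|^2$. These quantities are unobserved, but are exchangeable across copies. The next result bounds their distance from the observed statistics without reference to $D$.

**Proposition 1.** *Under Condition 1, given $X$, there is an event $\mathcal E$ of probability at least $1-1/M$ on which, whenever $\theta\le1/5$,*
$$|J^A_{aa}+\tau-Q_a|\le10\theta\nu_A$$
*for all $A\subset\mathcal H$ with $|A|\le s$ and all $a\in\mathcal I\setminus(A\cup\mathcal H_1)$.*

The bound holds simultaneously in $A$, so validity will not depend on the success of the selection step.

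## 3. Multiple testing with error rate control

### 3.1. Multiple testing algorithm

Choose $\alpha,\gamma\in(0,1)$ and integers $k_0\ge1$ and $M>3/(\alpha\wedge\gamma)$. Put $K=p\wedge\lceil2s/(1-\alpha)\rceil$.

*Step 1.* Pool the values $T_{(i,m)}$ with $1\le m\le M$. Let $\hat t_0$ be the largest, and let $\hat t_k$ be the $(Mk)$th largest for $1\le k\le K$. Put $\mathcal R_k=\{i\in\mathcal H:T_i>\hat t_k+\hat b\}$.

*Step 2.* For $M<m\le2M$, compute
$$\hat F_m=1\vee\max_{k_0\le k\le K}k^{-1}|\{i:T_{(i,m)}>\hat t_k-2\hat b\}|,$$
where an empty maximum is zero. Let $\hat F_*$ be the $\ell$th largest of these values, with $\ell=\lfloor\gamma M\rfloor-2$. Set
$$\hat c=\min\left\{\frac{\alpha M-3}{\sum_{m>M}\hat F_m},\ \frac{\alpha}{\hat F_*}\right\}.$$

*Step 3.* Let $\hat k$ be the largest integer $k\in[k_0,K]$ with $k\le\hat c|\mathcal R_k|$, or zero if none exists. Reject the hypotheses in $\mathcal R=\mathcal R_{\hat k}$.

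### 3.2. Error rate control in finite samples

**Theorem 1.** *Under Condition 1, for all $n,p,D$ and every design $X$,*
$$E(\mathrm{FDP}\mid X)\le\alpha,\qquad\operatorname{pr}(\mathrm{FDP}>\alpha\mid X)\le\gamma.$$

*Remark 1.* No moments are assumed, and the errors may be arbitrarily dependent across responses. Letting $\gamma\to0$ gives, for the present procedure, both conclusions of Theorem 3 of Xia et al. (2018).

### 3.3. Asymptotic exactness

Theorem 1 would be of little value if the procedure were very conservative. We study its efficiency as $n\to\infty$ under the following conditions, in which $C_0$ is a constant.

*Condition 2.* The rows of $X$ are independent and identically distributed. Their covariance $\Sigma$ has eigenvalues in $[C_0^{-1},C_0]$, and their centred projections on unit vectors have sub-Gaussian norm at most $C_0$. Write $\Omega=\Sigma^{-1}=(\omega_{ij})$.

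*Condition 3.* The error vectors are $\Gamma\zeta_1,\dots,\Gamma\zeta_n$, where $\Gamma\ne0$ is a deterministic matrix with $D$ rows. The $\zeta_k$ are independent, identically distributed and independent of $X$. Their coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $C_0$. Write $\Psi=\Gamma\Gamma^T$.

*Condition 4.* We have $p\ge n$, $L^3=o(n)$ and $s^2L=o(n)$. The levels $\alpha,\gamma$ are fixed, and $c_0$ is a sufficiently large constant depending on $C_0$. Also $M,k_0\to\infty$ and $\log(Mk_0)=o(L)$.

Neither $D$ nor the spectrum of $\Psi$ is restricted. The error model of Xia et al. (2018) is the case $\Gamma=\sigma I$ with $D$ fixed.

Let $G(t)=\operatorname{pr}(|g|^2>t)$ for $g\sim N(0,\Psi)$. An oracle that knows $\Psi$, and knows all other rows when testing row $i$, can compute
$$S_i=\Big|Y^Tu_i-\sum_{j\ne i}(u_i^Tx_j)\beta_j\Big|^2=|\beta_i+W_i|^2,\qquad\pi_i=G(S_i).$$
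Let $\mathcal B_a=\{i:\pi_i\le aR_a/p\}$, where $R_a$ is the largest $r\in\{0,\dots,K\}$ such that at least $r$ of the $\pi_i$ are at most $ar/p$. This is the rule of Benjamini & Hochberg (1995) at level $a$, with its search stopped at $K$. The cap is natural, since any set of more than $K$ rejections has $\mathrm{FDP}>\alpha$.

**Theorem 2.** *Assume Conditions 1–4 and $s^2(\log p)^3=o(n)$. Suppose that at least $2k_0/\alpha$ rows satisfy*
$$n|B_i|^2\ge C_1\{\|\Psi\|\log p+\|\Psi\|_F(\log p)^{1/2}\},$$
*where $C_1$ is a sufficiently large constant depending on $C_0$ and $c_0$. Then, for any sequence of $D$ and $\Psi$ and every fixed $0<\varepsilon<\alpha\wedge(1-\alpha)$,*
$$\operatorname{pr}(\mathcal B_{\alpha-\varepsilon}\subset\mathcal R\subset\mathcal B_{\alpha+\varepsilon})\to1.$$
*Moreover, $\mathrm{FDP}\to\alpha$ in probability and $\mathrm{FDR}\to\alpha$.*

*Remark 2.* The sparsity condition is the one Sun & Xia (2026) obtain for a single response, but here $D$ is arbitrary and $\Omega$ need not be sparse. With $k_0=\lceil L^{1/3}\rceil$, the signal condition is weaker than that in Theorem 4 of Xia et al. (2018).

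### 3.4. Asymptotic power

For $0<y<p$, define $q(y)$ by $pG\{q(y)\}=y$, and put $\Lambda(y)=q(y)-\operatorname{tr}\Psi$.

**Theorem 3.** *Assume Conditions 1–4, $(\log p)^4=O(n)$ and*
$$\max_j|\Omega_{\cdot,j}|_1=o\{(n/\log p)^{1/2}\}.\tag{5}$$
*Fix $\varepsilon>0$. Let $\mathcal A$ be a set of $s_1\ge1$ rows satisfying $n|B_i|^2\ge(1+\varepsilon)\omega_{ii}\Lambda(s_1)$. Then $|\mathcal R\cap\mathcal A|/s_1\to1$ in probability, for any sequence of $D$ and $\Psi$. Without (5), the conclusion holds if $(1+\varepsilon)\omega_{ii}$ is replaced by a sufficiently large constant.*

**Theorem 4.** *Let the rows of $X$ and $\Upsilon$ be independent $N(0,I_p)$ and $N(0,\sigma^2I_D)$ vectors. Assume $p\ge n$, $\log p=o(n)$ and $s\le n^{1/2}$, with $D$ arbitrary. Fix $\varepsilon\in(0,1)$, and consider any procedure with $\mathrm{FDR}\le\alpha$ whenever $|\mathcal H_1|\le s$. There is a matrix $B$ with $s$ nonzero rows, each satisfying $n|B_i|^2=(1-\varepsilon)\Lambda(s)$, for which*
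$$E|\mathcal R\cap\mathcal H_1|/s\le\alpha+o(1).$$

In the isotropic Gaussian model, under the rate conditions of Theorem 3, $\Lambda(s)$ is therefore the sharp boundary. It is asymptotic to $2\sigma^2\log(p/s)$ if $D=o(\log p)$, and to $2\sigma^2\{D\log(p/s)\}^{1/2}$ if $D/\log p\to\infty$.

### 3.5. Tuning parameters and limitations

One admissible choice is $k_0=\lceil L^{1/3}\rceil$ and $M=\lceil4L/(\alpha\wedge\gamma)\rceil$. The bound $s$ need not be tight. For $n\le p\le cn^r$, the choice $s=\lceil n^{1/3}\rceil$ covers the sparsity range of Xia et al. (2018) and meets the rate conditions of Theorems 2 and 3. Apart from solving (3), the procedure uses polynomially many arithmetic operations.

The constants are conservative. Rejections require $s\kappa\le1/25$, and hence in general that $n$ be a large multiple of $s^2\log p$. We do not expect the procedure to be useful at sample sizes such as $n=125$, and we report no numerical study. Our efficiency results do not cover sparsity beyond $n^{1/2}$, which Bellec & Romon (2021) allow under their additional conditions. Optimality is claimed only in the model of Theorem 4.

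## Appendix

### Technical lemmas

Write
$$\tau_0=\operatorname{tr}\Psi,\qquad\delta=\|\Psi\|+\|\Psi\|_FL^{-1/2},\qquad\tilde G=G+p^{-3}.$$
Constants $c,C>0$ never depend on $n,p,s,D$ or $\Psi$. All lemmas except Lemma A2 assume Conditions 1–4, under which $\lambda L\to0$. Besides Bernstein's inequality, we use the following results.

(F1) If $\xi$ has independent centred coordinates with bounded sub-Gaussian norms, then $|\xi^TA\xi-E\xi^TA\xi|\le C(\|A\|_Fx^{1/2}+\|A\|x)$ except with probability $2e^{-x}$ (Rudelson & Vershynin, 2013).

(F2) For $a_j\ge0$ and independent standard normal $g_j$, the sum $\sum a_j(g_j^2-1)$ exceeds $2|a|x^{1/2}+2|a|_\infty x$ with probability at most $e^{-x}$. It is below $-2|a|x^{1/2}$ with probability at most $e^{-x}$ (Laurent & Massart, 2000).

(F3) If the entries of an $n\times n$ matrix $A$ sum to zero and $\pi$ is a uniform permutation, then $|\sum_kA_{k\pi(k)}|\le C\{\|A\|_F(x/n)^{1/2}+\|A\|_\infty x\}$ except with probability $4e^{-x}$ (Bercu et al., 2015, Ch. 4).

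(F4) For $g\sim N(0,\Psi)$, the function $x\mapsto\Phi^{-1}\{\operatorname{pr}(|g|\le x)\}$ is concave on $(0,\infty)$ (Ehrhard, 1983).

(F5) If $\xi,\xi'$ are jointly normal, each standard, with cross-covariance $\rho I$ and $0\le\rho\le1$, then $Ef(\xi)f(\xi')\le\{E|f(\xi)|^{1+\rho}\}^{2/(1+\rho)}$ (Nelson, 1973).

**Lemma A1.** *On an event depending only on $X$, with probability tending to one, (3) is feasible and, uniformly in $i$,*
$$d_i\asymp n^{1/2},\qquad|u_i|_\infty\le C\lambda,\qquad|u_i|_3^3\le Cn^{-1/2}.$$
*On this event, the numbers $\rho_{ij}=u_i^Tu_j$ satisfy $\max_{i\ne j}|\rho_{ij}|\le\bar\rho$ for a constant $\bar\rho\in(0,1)$, and $(\rho_{ij})\preceq CI+\Xi'$ with $\|\Xi'\|_\infty\le C\lambda$. Under (5), also $d_i^2=\{1+o(1)\}n/\omega_{ii}$. Finally, $\operatorname{pr}(\kappa\le C\lambda)\to1$.*

*Proof.* Let $\tilde X$ be the column-centred design, $\hat\Sigma=\tilde X^T\tilde X/n$ and $Z^*=n^{-1/2}\tilde X\Omega$. By Bernstein's inequality and sub-Gaussian tail bounds, with probability tending to one all entries of
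$$\hat\Sigma-\Sigma,\qquad\hat\Sigma\Omega-I,\qquad\Omega\hat\Sigma\Omega-\Omega,\qquad Z^*$$
are at most $C(L/n)^{1/2}$ in absolute value, where $C$ depends only on $C_0$.

The entries of $(X-EX)\Omega$ are at most $CL^{1/2}$ in absolute value with probability tending to one. Truncated at this level, their absolute cubes have bounded mean and sub-exponential norm $O(L^{1/2})$. Since $L^2=o(n)$, Bernstein's inequality gives $\max_i|z_i^*|_3^3\le Cn^{-1/2}$. Thus $Z^*$ is feasible for large $c_0$.

For any feasible $Z$, we have $|z_i|^2\le c_0+\lambda$ and $1-\lambda\le|z_i|\hat\Sigma_{ii}^{1/2}$. Hence $|z_i|\asymp1$. Rescaling the constraints gives the bounds on $d_i$, $u_i$ and the matrix $(\rho_{ij})$, and gives $|u_i^Tx_j|\le C\lambda$ for $i\ne j$. The centred vector $\tilde x_i$ has bounded norm and $(u_i\pm u_j)^T\tilde x_i\ge1-C\lambda$. Therefore $|u_i\pm u_j|\ge c$, which bounds $|\rho_{ij}|$ away from one.

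For $m\ge1$, apply (F3) to $u_i\tilde x_j^T$. Since $|\tilde x_j|_\infty\le C\lambda$, a union bound gives $|v_{(i,m)}^Tx_j|\le C(\lambda+\lambda^2L)\le C\lambda$ for all $i,j,m$.

Finally, each $z\in\mathcal C_i$ satisfies $z^Tz_i^*\ge\omega_{ii}-\lambda|\Omega_{\cdot,i}|_1$, while $|z_i^*|^2=\omega_{ii}+o(1)$. Under (5), the Cauchy–Schwarz inequality gives $r_i^2=\omega_{ii}+o(1)$. The optimal value of (3) is then $1+o(1)$, so $|z_i|^2=\omega_{ii}+o(1)$. ∎

**Lemma A2.** *The following hold for large $p$, uniformly in $\Psi\ne0$.*

*(i) For each $\eta>0$ there is $\varepsilon>0$ such that $\tilde G(t-\varepsilon\delta)\le(1+\eta)\tilde G(t)$ for all real $t$. Consequently,*
$$|\log\tilde G(t+x)-\log\tilde G(t)|\le\{1+|x|/(\varepsilon\delta)\}\log(1+\eta).\tag{A1}$$

*(ii) For $p^{-1}\le y'\le y\le p^{3/4}$, we have $\Lambda(y)\asymp L\delta$ and $\Lambda(y')-\Lambda(y)\le C\delta\log(y/y')$.*

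*Proof.* Let $\psi_1\ge\psi_2\ge\cdots$ be the eigenvalues of $\Psi$ and $Q=\sum\psi_jg_j^2$.

If $\|\Psi\|_F\le8L^{1/2}\psi_1$, then $\delta\le9\psi_1$. Part (i) follows by conditioning on $g_2,g_3,\dots$, because $x\mapsto\log\operatorname{pr}(g_1^2>x)$ is uniformly continuous on $\mathbb R$.

Otherwise, rescale so that $\|\Psi\|_F=1$. Then $\psi_1<L^{-1/2}/8$ and $\delta\le2L^{-1/2}$. For $\varepsilon\le1$, let $a=4\varepsilon L^{-1/2}$ and $Q'=\sum\psi_j(1+a\psi_j)g_j^2$. By (F2), each of the inequalities
$$Q'-Q\ge a/2\ge\varepsilon\delta,\qquad Q'\le\tau_0+11L^{1/2}$$
fails with probability at most $p^{-4}$.

The density of independent $N(0,1+a\psi_j)$ variables relative to standard normal variables, evaluated at $y$, is at most
$$\exp\Big\{\frac a2\Big(\sum\psi_jy_j^2-\tau_0\Big)+\frac{a^2}4\Big\}.$$
This is at most $e^{23\varepsilon}$ when $\sum\psi_jy_j^2\le\tau_0+11L^{1/2}$. Hence $G(t-\varepsilon\delta)\le e^{23\varepsilon}G(t)+2p^{-4}$, proving (i).

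For (ii), (F2) gives $\Lambda(y)\le CL\delta$. Chebyshev's inequality gives $G(\tau_0-2\|\Psi\|_F)\ge1/2$, whereas $\tilde G\{q(y)\}\le2p^{-1/4}$. By (A1), $\Lambda(y)+2\|\Psi\|_F\ge cL\delta$. Since $\|\Psi\|_F\le L^{1/2}\delta$, the lower bound follows.

By (F4), the $\Phi(z)$ quantile of $Q$ is convex in $z$. On the range $z=\Phi^{-1}(1-y/p)\asymp L^{1/2}$, its slope is at most that of the chord from $z$ to $2z$, which is $O(L^{1/2}\delta)$ by (F2). The normal hazard rate at $z$ is at least $z$. Replacing $y$ by $y'$ therefore increases $z$ by at most $CL^{-1/2}\log(y/y')$. ∎

In the next two lemmas we condition on $X$ in the event of Lemma A1. Let $\phi(x)=(1+e^{-x})^{-1}$. For a fixed $\varepsilon>0$, put
$$h=\varepsilon\delta,\qquad f_t(w)=\phi\{(|w|^2-t)/h\},\qquad\bar f_t=Ef_t(g).$$
Let $E^*$ denote expectation when the $\zeta_k$ are standard normal.

**Lemma A3.** *Uniformly in $t$ and in sets $I\subset\mathcal H$ of size one or two,*
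$$E\prod_{i\in I}f_t(W_i)=\{1+O(\lambda L)\}E^*\prod_{i\in I}f_t(W_i)+O(p^{-6}).$$

*Proof.* We use Lindeberg's replacement method with multiplicative errors. Note that $\phi(x+y)\le e^{|y|}\phi(x)$ and $|\phi^{(r)}|\le\phi$ for $r\le3$. Define
$$Q_i^\circ=\tau_0+\sum_{k\ne l}u_{ik}u_{il}\zeta_k^T\Gamma^T\Gamma\zeta_l.$$
Under either error law, (F1) gives
$$|Q_i-Q_i^\circ|\le C(\lambda L^{1/2}\|\Psi\|_F+\lambda^2L\|\Psi\|)\le C\lambda L\delta$$
except with probability $p^{-10}$. Replacing $Q_i$ by $Q_i^\circ$ thus changes the product by a factor $1+O(\lambda L)$ outside a negligible event.

Now replace $\zeta_1,\dots,\zeta_n$ successively by normal vectors. Let $E_k$ be the expected product, formed with $Q_i^\circ$, after $k$ replacements. At step $k$, condition on all other vectors and write $(Q_i^\circ-t)/h=a_i+y_i$, where $a_i$ is fixed and
$$y_i=2h^{-1}u_{ik}\zeta_k^T\Gamma^T\Gamma\sum_{l\ne k}u_{il}\zeta_l.$$
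By (F1), outside a conditioning event of probability $Cp^{-10}$,
$$\Big|\Gamma^T\Gamma\sum_{l\ne k}u_{il}\zeta_l\Big|\le C(\|\Psi\|_F+L^{1/2}\|\Psi\|)=CL^{1/2}\delta.$$
Then $y_i$ has conditional sub-Gaussian norm at most $CL^{1/2}|u_{ik}|=o(1)$.

The first two conditional moments of $y=(y_i)_{i\in I}$ agree under the two laws. The remainder after a second-order Taylor expansion is at most $|y|_1^3e^{|y|_1}\prod\phi(a_i)$. Also, $\prod\phi(a_i)$ is at most twice the conditional mean of $\prod\phi(a_i+y_i)$, since $e^{-|y|_1}$ has conditional mean at least $1/2$. Therefore
$$|E_k-E_{k-1}|\le CL^{3/2}\sum_{i\in I}|u_{ik}|^3E_{k-1}+Cp^{-10}.$$
The coefficients of $E_{k-1}$ sum over $k$ to $O(\lambda L)$. Iteration proves the claim. ∎

**Lemma A4.** *(i) For all $i$ and $t$, $\operatorname{pr}(Q_i>t)\le C\tilde G(t)$.*

*(ii) If $\lambda L\log(2s)\to0$, then, uniformly in nonrandom $I\subset\mathcal H$,*
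$$E\sup_{k_0/2\le y\le2K}\left|\frac{|\{i\in I:Q_i>q(y)\}|}{y}-\frac{|I|}p\right|\to0.$$

*Proof.* For a standard logistic variable $\xi$, we have $\bar f_t=EG(t+h\xi)$. Choose $\varepsilon$ as in Lemma A2 with $\eta=1$. Then (A1) gives $\bar f_t\le C\tilde G(t)$. Part (i) follows from Lemma A3 and $1(x>0)\le2\phi(x)$.

For (ii), we first bound a second moment for any fixed $\varepsilon$. Since $f_t$ is even, its Hermite expansion gives
$$E^*f_t(W_i)f_t(W_j)=\bar f_t^2+\sum_{k\ge1}a_k\rho_{ij}^{2k},\qquad a_k\ge0.$$
By (F5) and $0\le f_t\le1$, the right side with $\rho\in[0,1]$ in place of $\rho_{ij}$ is at most $\bar f_t^{2/(1+\rho)}$.

The Schur product theorem shows that entrywise integer powers preserve the order between positive semidefinite matrices. Lemma A1 therefore gives, for some $\lambda'\asymp\lambda$ and $C\geq1$,
$$\sum_{i,j}\rho_{ij}^{2k}\le pC^{2k}+p^2\lambda'^{2k}.$$
Let $k_1=\lceil L/\{2\log(1/\lambda')\}\rceil$, so that $k_1=o(L)$ and $p\lambda'^{2k_1}\le1$. Use the last display for $k\le k_1$. For $k>k_1$, use it at $k_1$ together with $|\rho_{ij}|\le\bar\rho$. Uniformly in $k\ge1$, this yields
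$$\sum_{i\ne j}\rho_{ij}^{2k}\le p^2\lambda'^{2k}+2p(C/\bar\rho)^{2k_1}\bar\rho^{2k}=p^2\lambda'^{2k}+p^{1+o(1)}\bar\rho^{2k}.$$
If $\bar f_t\ge1/(2p)$, the nonnegative Gaussian covariances therefore sum, over $i\ne j$, to at most
$$p^2\{\bar f_t^{2/(1+\lambda')}-\bar f_t^2\}+p^{1+o(1)}\bar f_t^{2/(1+\bar\rho)}\le C(p\bar f_t)^2(\lambda L+p^{-c}).$$
Applying Lemma A3 to the first and second moments gives
$$E\Big\{\sum_{i\in I}f_t(W_i)-|I|\bar f_t\Big\}^2\le Cp\bar f_t+C(p\bar f_t)^2(\lambda L+p^{-c}).\tag{A2}$$

Fix a small $\eta>0$ and put $A=\log(1/\eta)$. For all $x$,
$$\phi(x-A)-2\eta\phi(x)\le1(x>0)\le(1+\eta)\phi(x+A).\tag{A3}$$
As $\eta'\downarrow0$, $E(1+\eta')^{\pm(1+A+|\xi|)}\to1$. By (A1) with a small $\eta'$, we can therefore fix $\varepsilon$ so that $|\bar f_{t+jAh}/G(t)-1|\le\eta$ for $j=-1,0,1$, whenever $G(t)\ge1/p$.

Cover $[k_0/2,2K]$ by a geometric grid of ratio $1+\eta$, which has $O\{\log(2s)\}$ points. At each grid point $y$, apply (A2) at the three thresholds $q(y)+jAh$ and divide by $y^2$. The sum of these bounds is
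$$O\{k_0^{-1}+(\lambda L+p^{-c})\log(2s)\}=o(1).$$
By (A3) and monotonicity between grid points, the expectation in (ii) has upper limit at most an absolute constant times $\eta$. Let $\eta\downarrow0$. ∎

**Lemma A5.** *With probability tending to one, $\theta\le Cs\lambda=o(1)$, $\hat b\le C\theta L\delta$, and for all $i\in\mathcal H$ and $a\notin\mathcal H$,*
$$|T_a+\tau-Q_a|\le C\theta L\delta,\qquad|T_i+\tau-S_i|\le C\theta(L\delta+|\beta_i|^2),$$
$$S_i\ge\tau_0+|\beta_i|^2/2-CL\delta.$$

*Proof.* The bound on $\theta$ follows from Lemma A1. Let $\Delta=CL\delta$. By (F1), sub-Gaussian tail bounds and a union bound, with probability tending to one,
$$|W_a^TW_b-\tau_0v_a^Tv_b|\le\Delta,\qquad|\beta_j^TW_a|\le|\beta_j|\Delta^{1/2}\tag{A4}$$
for all $a,b,j$. This gives the lower bound on $S_i$.

Set $\beta_a=0$ for $a\notin\mathcal H$. For $|A|\le s$, put $m_A=\max_{j\notin A}|\beta_j|$. For $a\notin A$,
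$$Y^TP_Av_a=\Upsilon^TP_Av_a+\sum_{j\in\mathcal H_1\setminus A}(x_j^TP_Av_a)\beta_j.$$
Each coefficient in the sum differs from $1(j=a)$ by at most $2\kappa$. Expanding bilinearly and using (4) and (A4), for $a,b\notin A$ we obtain
$$(P_Av_a)^T(YY^T-\tau_0I)(P_Av_b)=(\beta_a+W_a)^T(\beta_b+W_b)-\tau_0v_a^Tv_b+O\{\theta(m_A^2+\Delta)\}.\tag{A5}$$
Also $|P_Av_a|^2=1+O(\theta)$. The selection criterion at $j$ therefore equals
$$\tau_0+|\beta_j|^2+O(m_A\Delta^{1/2}+\Delta+\theta m_A^2).$$
While $m_A^2$ exceeds a sufficiently large multiple of $\Delta$, each step selects a nonzero row. There are at most $s$ such rows, and $m_A$ cannot increase. Hence $m_{\hat A}^2\le C\Delta$.

Equation (A5) now gives $|\tau-\tau_0|\le C\Delta$ and $\nu_A\le C(m_A^2+\Delta)$. It follows that
$$J^A_{aa}+\tau=|\beta_a+W_a|^2+O\{\theta(m_A^2+\Delta)\}.$$
Apply this with $A=\hat A$, and with $A=\hat A\setminus\{i\}$, for which $m_A^2\le C\Delta+|\beta_i|^2$. ∎

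### Proof of Proposition 1

Let $\Pi$ be a further independent uniform permutation matrix. Replacing $\Upsilon$ by $\Pi^T\Upsilon$ preserves the law of the array $(W_a,v_a^Tv_b)_{a,b\in\mathcal I}$. On this array, it has the same effect as replacing each $\Pi_m$ by $\Pi\Pi_m$. The matrices $\Pi\Pi_0,\dots,\Pi\Pi_{2M}$ are independent and uniform. The law of the array is therefore invariant under relabelling of the copies.

For real $t$, let $U_{ab}(t)=W_a^TW_b-tv_a^Tv_b$. Let $\nu(t)$ be its largest absolute entry, and $\nu'(t)$ the largest over $a,b\notin\mathcal H$. Put $t_*=Q_{(1,1)}$ and
$$\mathcal E=\{\nu(t_*)=\nu'(t_*)\}.$$
Call a copy essential if every pair attaining $\nu(t_*)$ has a member in that copy. At most two copies are essential, and the $2M$ copies other than copy 1 are equally likely to be so. Since $\mathcal E$ fails only if copy 0 is essential, $\operatorname{pr}(\mathcal E^c)\le1/M$.

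For every $t$, we have $|t-t_*|\le\nu'(t)$, and both $\nu$ and $\nu'$ are 1-Lipschitz. Thus, on $\mathcal E$,
$$\nu(t)\le\nu'(t)+2|t-t_*|\le3\nu'(t).\tag{A6}$$

Let $A'=A\cup\mathcal H_1$. For $a\notin A'$, put $w_a=P_{A'}v_a$. Since $P_Aw_a=w_a$,
$$w_a=v_a-\sum_{j\in A'}c_ju_j=P_Av_a-\sum_{j\in A'}c_jP_Au_j.$$
The vector $w_a$ is orthogonal to $1_n$ and to all active columns, so $Y^Tw_a=\Upsilon^Tw_a$. Expand $w_a^T(YY^T-\tau I)w_b$ using each representation. By (4), it is within $\theta\nu(\tau)$ of $U_{ab}(\tau)$ and within $\theta\nu_A$ of $J^A_{ab}$. Hence
$$|J^A_{ab}-U_{ab}(\tau)|\le\theta\{\nu(\tau)+\nu_A\}\qquad(a,b\notin A').\tag{A7}$$
In particular, $\nu'(\tau)\le\nu_A+\theta\{\nu(\tau)+\nu_A\}$. Combining this with (A6) gives
$$\nu(\tau)+\nu_A\le4\nu_A/(1-3\theta)\le10\nu_A.$$
Substitute in (A7) with $a=b$. ∎

### Proof of Theorem 1

Define $t_k$ as in Step 1, with $Q_a$ in place of $T_a$. Put
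$$N_m(t)=|\{i:Q_{(i,m)}>t\}|,\qquad F_m=1\vee\max_{k_0\le k\le K}N_m(t_k)/k.$$
The $t_k$ depend only on copies $1,\dots,M$, so $F_0,F_{M+1},\dots,F_{2M}$ are exchangeable. Exchangeability also gives $\operatorname{pr}\{N_0(t_0)>0\}\le1/(M+1)$. Thus $\mathcal E'=\mathcal E\cap\{N_0(t_0)=0\}$ has probability at least $1-2/M$.

If the procedure stops in § 2.2, then $\mathrm{FDP}=0$. Otherwise, on $\mathcal E'$, Proposition 1 gives
$$T_i+\tau\le Q_i\quad(i\in\mathcal H_0),\qquad|T_a+\tau-Q_a|\le\hat b\quad(a\notin\mathcal H).$$
Consequently,
$$|\hat t_k+\tau-t_k|\le\hat b,\qquad|\mathcal R_k\cap\mathcal H_0|\le N_0(t_k),\qquad\hat F_m\ge F_m.$$
There are no false rejections if $\hat k=0$, and at most $F_0\hat k\le\hat cF_0|\mathcal R|$ otherwise. Therefore, on $\mathcal E'$,
$$\mathrm{FDP}\le\min\left\{1,\frac{(\alpha M-3)F_0}{\sum_{m>M}F_m}\right\}\le\frac{(\alpha M-2)F_0}{F_0+\sum_{m>M}F_m}.$$
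The last expression has mean $(\alpha M-2)/(M+1)\le\alpha-2/M$. Adding the probability that $\mathcal E'$ fails proves the first claim.

On $\mathcal E'$, the event $\mathrm{FDP}>\alpha$ also forces $F_0$ to exceed the $\ell$th largest of $F_{M+1},\dots,F_{2M}$. This has probability at most $\ell/(M+1)\le\gamma-2/M$, proving the second claim. ∎

### Proof of Theorem 2

Here $s\lambda L\to0$. Lemma A4(ii) applies, and $\theta L\delta=o(\delta)$ in Lemma A5. Fix $w>1$ with $w^3\le2$ and $w^3\alpha<(1+\alpha)/2$. The random inequalities below hold with probability tending to one, uniformly in $k\in[k_0,K]$.

Let $e_m$ be the supremum in Lemma A4(ii) for copy $m$ and $I=\mathcal H$. Given $X$, the $e_m$ have a common law. Their averages over $1\le m\le M$ and over $M<m\le2M$ are thus $o_p(1)$. The first average gives
$$q(wk)<t_k\le q(k/w).\tag{A8}$$
Lemma A2(i) gives $q(y)-q(wy)\ge c\delta$ for $1\le y\le2K$. With Lemma A5, this implies $1\le\hat F_m\le w^2(1+e_m)$. Since $\ell/M\to\gamma$, the $\ell$th largest $e_m$ in the second batch is also $o_p(1)$. Hence
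$$\alpha/w^3\le\hat c\le\alpha.\tag{A9}$$

Put $\mathcal O(y)=\{i:\pi_i<y/p\}$. We claim that
$$\mathcal O(k/w^2)\subset\mathcal R_k\subset\mathcal O(w^2k).\tag{A10}$$
If $|\beta_i|^2$ exceeds a sufficiently large multiple of $L\delta$, Lemmas A2(ii) and A5 place $i$ in all three sets. For every other row, $T_i+\tau=S_i+o(\delta)$ uniformly, so (A8) and the quantile spacing give the claim.

The strong rows of the theorem are of the first kind when $C_1$ is large. Thus $k_0\le K$ and $|\mathcal R_{k_0}|\ge2k_0/\alpha$, and (A9) gives $\hat k\ge k_0$.

Let $R=|\mathcal R|$ and $V=|\mathcal R\cap\mathcal H_0|$. Since $|\mathcal H_0|/p\to1$, Lemma A4(ii) and (A10) give
$$\hat k/w^3\le V\le w^3\hat k.$$
As $\hat k\le\alpha R$, we have $R\le s+w^3\alpha R$, so $\hat k<R<K$. Maximality of $\hat k$ gives $\hat k+1>\hat cR$, and hence $R\le w^4\hat k/\alpha$. Therefore
$$\alpha/w^7\le\mathrm{FDP}\le\alpha w^3.$$

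Every $i\in\mathcal R$ has $\pi_i\le w^2\alpha R/p$, and $R\le K$. It follows that $\mathcal R\subset\mathcal B_{w^2\alpha}$.

Conversely, let $a=\alpha/w^7$ and $k=k_0\vee\lceil w^3aR_a\rceil\le K$. By (A10), $\mathcal B_a\subset\mathcal R_k$. If $k=k_0$, then $k\le\hat k$. Otherwise
$$k\le w^4aR_a\le\hat c|\mathcal R_k|,$$
and again $k\le\hat k$. Thus $\mathcal B_a\subset\mathcal R$. Letting $w\downarrow1$ proves the inclusions and the convergence of $\mathrm{FDP}$. Bounded convergence gives the result for $\mathrm{FDR}$. ∎

### Proof of Theorem 3

Write $\Lambda=\Lambda(s_1)\asymp L\delta$. In either case of the theorem, Lemma A1 gives $|\beta_i|^2\ge(1+2\varepsilon')\Lambda$ for all $i\in\mathcal A$, with probability tending to one, for some fixed $\varepsilon'>0$. Given $X$, the statistic $S_i$ has mean $\tau_0+|\beta_i|^2$ and variance at most
$$C(\|\Psi\||\beta_i|^2+\|\Psi\|_F^2)=o(|\beta_i|^4).$$
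By Chebyshev's inequality and Lemma A5, a fraction $1-o_p(1)$ of $\mathcal A$ satisfies $T_i+\tau>q(s_1)+\varepsilon'\Lambda$.

By Lemma A2(ii), fix $\eta\in(0,1/3)$ so that $q(s_1p^{-3\eta})\le q(s_1)+\varepsilon'\Lambda/2$. Lemma A5 gives $\hat t_k+\tau+\hat b=t_k+o(\Lambda)$. Thus $\mathcal R_k$ contains a fraction $1-o_p(1)$ of $\mathcal A$ whenever
$$t_k\le q(s_1p^{-3\eta}).\tag{A11}$$

If $s_1\le p^{2\eta}$, Lemma A4(i) gives $\operatorname{pr}\{t_0>q(p^{-\eta})\}\le CMp^{-\eta}+o(1)\to0$. Hence (A11) holds for $k=0$, and $\mathcal R_0\subset\mathcal R$.

Suppose that $s_1>p^{2\eta}$. Since $L^4=O(n)$, Lemma A4(ii) applies. As in (A8), $q(2k)<t_k\le q(k/2)$ for all $k\in[k_0,K]$, with probability tending to one. Lemma A5 then gives
$$\hat F_m\le1+\max_{k_0\le k\le K}k^{-1}N_m\{q(2k)-Cs\lambda L\delta\}.$$
Split the range of $k$ into $O(L)$ dyadic intervals. By Lemma A4(i), (A1) and $s\lambda\to0$, the right side has conditional mean at most $p^{o(1)}$. Since $\hat F_*\le\ell^{-1}\sum_{m>M}\hat F_m$, Markov's inequality gives $\hat c\ge p^{-\eta/2}$ with probability tending to one.

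Take $k=\lceil s_1p^{-\eta}\rceil\in[k_0,K]$. It satisfies (A11), so $\hat c|\mathcal R_k|\ge p^{-\eta/2}s_1/2\ge k$. Therefore $\mathcal R_k\subset\mathcal R$. ∎

### Proof of Theorem 4

Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ indices. Independently in each block, choose one index uniformly and give its row the prescribed norm and a uniformly distributed direction. It suffices to bound the average power under this prior.

Fix $A>1$. If $|\mathcal R|>As$, then $\mathrm{FDP}\ge1-1/A$, so this event has probability at most $\alpha/(1-1/A)$. Outside it, at most $s/A$ blocks contain more than $A^2$ rejections.

Fix a block. Let $\mathcal R'$ be its set of rejections if this has at most $A^2$ elements, and the empty set otherwise. Condition on the rows of $B$ outside the block and on $X$. We may assume $\max_j|X_{\cdot,j}|^2\le(1+\varepsilon)n$, an event of probability tending to one.

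Let $P_0$ be the law with no signal in the block, and $P_j$ the law with its signal at $j$. Since $\sum_jP_0(j\in\mathcal R')\le A^2$, all but a fraction $1/L$ of the indices in the block satisfy
$$P_0(j\in\mathcal R')\le2A^2Ls/p.$$
Let $Y'$ be $Y$ with the intercept and the other blocks' contributions removed. The likelihood ratio $dP_j/dP_0$ is increasing in $|Y'^TX_{\cdot,j}|$. For these indices, the Neyman–Pearson lemma gives
$$P_j(j\in\mathcal R')\le\operatorname{pr}\{|\beta+g|^2>q(2A^2Ls)\},\qquad|\beta|^2\le(1-\varepsilon^2)\Lambda(s).$$
By Lemma A2(ii), $q(2A^2Ls)=\tau_0+\{1-o(1)\}\Lambda(s)$. The probability on the right therefore tends to zero uniformly, by Chebyshev's inequality.

The average power is at most $\alpha/(1-1/A)+1/A+o(1)$. Let $A\to\infty$. ∎
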